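# A Necessary and Sufficient Condition for Step-up E-values in Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhang [2025] represented the Benjamini-Hochberg, Storey and Barber-Candès procedures, together with flexible versions of them, as the e-BH procedure applied to e-values of one common form. We determine when e-values of this form are valid. Each hypothesis may have its own rejection region and its own term in the estimated number of false discoveries, either a deterministic term or a weighted indicator. For independent super-uniform null p-values, a single ordering condition gives valid e-values and finite-sample false discovery rate control with no inflation factor. For regular families of rules the condition is also necessary, at every nominal level. The result yields exact control for Storey and Benjamini-Hochberg procedures with non-proportional rejection regions, and for Barber-Candès procedures with unequal weights.

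*Keywords:* Benjamini-Hochberg procedure; E-values; False discovery rate; Heterogeneous rejection regions; Reverse supermartingale

## 1 Introduction

Many procedures for controlling the false discovery rate (FDR) estimate the number of false discoveries at each threshold and then choose the largest threshold at which this estimate is a small fraction of the number of rejections. The Benjamini-Hochberg (BH) procedure uses a deterministic estimate [Benjamini and Hochberg, 1995]. Storey's procedure counts large p-values [Storey et al., 2004], and the Barber-Candès (BC) procedure counts p-values in a mirror image of the rejection region [Barber and Candès, 2015].

Following Ren and Barber [2024], Li and Zhang [2025] wrote these procedures, and their flexible BH (FBH) and flexible BC (FBC) extensions, as instances of the e-BH procedure of Wang and Ramdas [2022]. Their guarantees at the nominal level rest on proportional bounds for the rejection regions or on equal weights for the counted p-values. Ignatiadis et al. [2024] proved that every FDR-controlling procedure has an e-BH representation. That theorem takes FDR control as its hypothesis, so it does not say which estimates are valid. For heterogeneous step-up procedures, the available guarantees modify the estimate [Roquain and van de Wiel, 2009, Döhler et al., 2018] or allow an inflation factor [Barber and Samworth, 2026, Lee et al., 2026].

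In this work, we give a necessary and sufficient condition for validity in a class containing the BH, Storey and BC estimates and their hypothesis-specific versions. Informally, a hypothesis with a larger weight in the estimate must have a rejection region that grows more slowly in relative terms. Proportional regions and equal weights are the two cases in which this requirement holds trivially. Theorem 1 proves sufficiency in finite samples, and Theorem 2 proves necessity. We then apply the criterion to each of the three procedures and to their combinations.

## 2 Preliminaries

### 2.1 False discovery rate

We observe p-values $p_1,\dots,p_n\in[0,1]$ for hypotheses $H_1,\dots,H_n$. Let $\mathcal H_0$ index the true nulls. A rejection set $\mathcal S$ has false discovery proportion $\mathrm{FDP}=|\mathcal S\cap\mathcal H_0|/(1\vee|\mathcal S|)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. The target level is $\alpha\in(0,1)$.

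**Assumption 1.** The null p-values are independent of one another and of the vector of non-null p-values. They are super-uniform: $P(p_i\le x)\le x$ for $x\in[0,1]$ and $i\in\mathcal H_0$.

### 2.2 E-values and the e-BH procedure

We call nonnegative random variables $e_1,\dots,e_n$ *valid e-values* if

$$\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le n. \tag{1}$$

They are also known as compound e-values. With $e_{(1)}\ge\dots\ge e_{(n)}$, the e-BH procedure rejects the hypotheses with the $\hat k$ largest e-values, where $\hat k=\max\{k:e_{(k)}\ge n/(\alpha k)\}$ and $\max\emptyset=0$. Under (1), its FDR is at most $\alpha$ [Wang and Ramdas, 2022].

### 2.3 Step-up procedures built from rules

Each hypothesis is assigned a nonrandom *rule*. The rule specifies a continuous nondecreasing function $F_i:(0,1]\to(0,1]$, and $R_i(t)=\mathbb 1\{p_i\le F_i(t)\}$ indicates rejection at threshold $t$. It also specifies a contribution $m_i(t)$ of one of two types.

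* A rule of *BH type* has $m_i(t)=F_i(t)$.
* A rule of *counting type* has a continuous function $G_i:(0,1]\to(0,1)$ with $F_i(1)+G_i(t)\le1$ for all $t$, and
$$m_i(t)=\rho_i(t)\mathbb 1\{p_i>1-G_i(t)\},\qquad \rho_i(t)=F_i(t)/G_i(t).$$

In both cases $\mathbb E[m_i(t)]=\mathbb E[R_i(t)]$ when $p_i$ is uniform. Under a counting rule, a p-value that is rejected at some threshold is never counted at any threshold.

Let $c(t)$ be the largest $\rho_i(t)$ among the counting rules, or zero if there are none. Define

$$m(t)=c(t)+\sum_{i=1}^n m_i(t),\qquad R(t)=\sum_{i=1}^nR_i(t),$$

$$T=\sup\{t\in(0,1]:m(t)\le\alpha R(t)\},\qquad e_i=\frac{nR_i(T)}{m(T)}. \tag{2}$$

The *step-up procedure* rejects $\{i:R_i(T)=1\}$. Throughout, $\sup\emptyset=0$, and indicators and ratios evaluated at threshold zero are zero. Since $m-\alpha R$ is lower semicontinuous, a positive supremum in (2) is attained.

Equation (2) is the unified form in Section 4.5 of Li and Zhang [2025]. Table 1 lists their procedures, with thresholds rescaled to $(0,1]$. Our mirror regions are open at the left endpoint; closed regions are covered by Proposition 3.

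| Procedure | Type | $F_i(t)$ | $G_i(t)$ |
|---|---|---|---|
| BH | BH | $t$ | – |
| FBH with $m=\sum_iF_i$ | BH | hypothesis-specific | – |
| Storey | counting | $\lambda t$ | $1-\lambda$ |
| BC | counting | $t/2$ | $t/2$ |
| FBC | counting | hypothesis-specific | $F_i(t)$ |

Table 1: Existing procedures expressed through rules.

## 3 Connection between step-up and e-BH procedures

### 3.1 Ordered families of rules

The *signed weight* of a rule is $w=\rho$ for the counting type and $w=-F$ for the BH type.

**Definition 1.** A family $\Theta$ of rules is *ordered* if:

* **(O1)** $G$ is nondecreasing for every counting rule in $\Theta$.
* **(O2)** For all $a,b\in\Theta$ and $u\in(0,1]$,
$$w_a(u)>w_b(u)\quad\Longrightarrow\quad F_a/F_b\text{ is nonincreasing on }(0,u].$$

To interpret (O2), observe that moving a counted p-value into its rejection region removes its weight from $m$. Hypotheses with larger weights therefore tend to be rejected at larger thresholds. Condition (O2) prevents them from also having a larger share of the expected false rejections there.

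### 3.2 Sufficiency

**Theorem 1.** *The step-up procedure and the e-BH procedure with the e-values (2) have the same rejection set. If Assumption 1 holds and the rules of the true nulls form an ordered family, then these e-values are valid. In particular, $\mathrm{FDR}\le\alpha$ for every $n$ and $\alpha$.*

The proof is in Appendix A.1. In practice, one checks the condition for all $n$ rules, since a subfamily of an ordered family is ordered.

### 3.3 Necessity

Call $\Theta$ *regular* if each $F$ is strictly increasing and, for any two rules, either $w_a\equiv w_b$ or $F_a/F_b$ is constant on every interval where $w_a=w_b$. The second requirement is automatic if one of the two rules is of BH type. It is also automatic if both have constant $G$, or if both have constant or real-analytic $\rho$.

A *$\Theta$-problem* is a testing problem that satisfies Assumption 1 and in which every true null has a rule from $\Theta$. Rules may be repeated, and non-nulls may have any rules.

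**Theorem 2.** *Let $\Theta$ be regular and fix any $\alpha\in(0,1)$. The following are equivalent.*

1. *$\Theta$ is ordered.*
2. *The e-values (2) are valid in every $\Theta$-problem.*
3. *The step-up procedure has $\mathrm{FDR}\le\alpha$ in every $\Theta$-problem.*

*If $\Theta$ is not ordered, there are $\kappa>0$ and $\Theta$-problems with uniform nulls and $n\asymp N$ such that*

$$\mathrm{FDR}=\alpha+\kappa N^{-1/2}+o(N^{-1/2}). \tag{3}$$

*This expansion persists if a nonnegative constant of size $o(N^{1/2})$ is added to $m$.*

The proof is in Appendix A.2. Thus no fixed additional offset repairs a regular family that is not ordered. Expansion (3) applies to every such family. For particular families the failure is much larger.

**Proposition 1.** *For every integer $K\ge2$ and $\epsilon>0$, there are $\lambda,\alpha\in(0,1)$ and a problem with $K$ independent uniform nulls, deterministic non-nulls and counting rules with $G_i\equiv1-\lambda$, such that $\mathrm{FDR}\ge(K-\epsilon)\alpha$.*

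The proof is in Appendix B.4.

## 4 The flexible BH, Storey and BC procedures

### 4.1 Flexible BH procedure

Say that positive functions form a *chain* if they can be numbered so that $\bar F_1\le\dots\le\bar F_k$ and $\bar F_j/\bar F_i$ is nondecreasing for $i<j$.

A finite family of BH-type rules is ordered exactly when its functions form a chain. Indeed, suppose the family is ordered and $F_a(u)<F_b(u)$ for some $u$. Let $u^*$ be the supremum of such $u$. Then $F_b/F_a$ is nondecreasing on $(0,u^*]$ and exceeds one at $u^*$, so continuity forces $u^*=1$. The same argument with $a,b$ exchanged shows that $F_b<F_a$ cannot hold anywhere. The converse is immediate.

The FBH procedure also allows $m(t)=ng(t)$ for a general $g$.

**Proposition 2.** *Suppose Assumption 1 holds. Use $m=ng$ in (2), with $g$ positive and continuous, and put $\mathcal D=\{t:g(t)\le\alpha\}$. If functions $\bar F_i\ge F_i$, $i\in\mathcal H_0$, form a chain on $\mathcal D$, then*

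$$\frac{\mathrm{FDR}}{\alpha}\le\frac1n\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le\sup_{t\in\mathcal D}\frac{\sum_{i\in\mathcal H_0}\bar F_i(t)}{ng(t)}.$$

The proof is in Appendix B.5. The particular chain $\bar F_i=g\cdot\sup_{\mathcal D}(F_i/g)$ gives the constant $C=\sum_{i\in\mathcal H_0}\sup_{\mathcal D}F_i/(ng)$ of Li and Zhang [2025, Propositions 2 and 3]. Other chains can improve it by an unbounded factor.

**Example 1.** Suppose $H_i$ may be reported only if $p_i\le u_i$, as when a minimum estimated effect is required and standard errors are known. The functions $F_i(t)=\min(t,u_i)$ form a chain. Hence $m(t)=\sum_i\min(t,u_i)$ gives FDR control at level $\alpha$. In contrast, if all hypotheses are null, $u_1\le\alpha$ and every $u_{i+1}/u_i$ tends to zero, then $C$ tends to $\sum_{i=1}^n1/i$.

### 4.2 Flexible Storey procedure

Taking $G_i\equiv1-\lambda$ in Theorem 1 gives the following extension of Storey's procedure.

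**Corollary 1.** *Suppose Assumption 1 holds, $F_i\le\lambda$ for all $i$, and $F_i/F_j$ is nonincreasing on $(0,u]$ whenever $F_i(u)>F_j(u)$. Then the estimate*

$$m(t)=\frac{\max_iF_i(t)+\sum_iF_i(t)\mathbb 1\{p_i>\lambda\}}{1-\lambda}$$

*yields valid e-values and FDR control at level $\alpha$.*

Identical $F_i$ give Theorem 1 of Li and Zhang [2025]. Proportional $F_i$ give the weighted Storey estimate of Ramdas et al. [2019].

**Example 2.** Let $p_i=\Phi(-X_i)$, and consider the working model $X_i\sim\pi_iN(0,1)+(1-\pi_i)N(\mu,1)$ with $\mu>0$. Fix $\tau>0$. The posterior null odds are at most $\tau t$ exactly when

$$p_i\le\Phi(a_i+\mu^{-1}\log t),\qquad a_i=\mu^{-1}\log\{\tau(1-\pi_i)/\pi_i\}-\mu/2.$$

These regions rank hypotheses by local FDR, and they are not proportional. Truncate them at $\lambda$. Since $\log\min(\lambda,\Phi)$ is concave, Corollary 1 applies, whether or not the working model is correct.

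If the untruncated regions are instead used as BH-type rules, strict log-concavity of $\Phi$ makes (O2) fail as soon as two $a_i$ differ. By Theorem 2, that family fails to control the FDR at every level.

### 4.3 Flexible BC procedure

For constant weights $\rho_i$, the estimate is

$$m(t)=\max_i\rho_i+\sum_i\rho_i\mathbb 1\{p_i>1-F_i(t)/\rho_i\}.$$

Here (O1) is automatic. Theorem 1 gives FDR control, with any number of distinct weights, whenever $F_i/F_j$ is nonincreasing for $\rho_i>\rho_j$.

If instead all weights equal one function $\rho(t)$, then (O2) is automatic. For example, $F_i(t)=t/2$ and $G_i(t)=t^\eta/2$ give a valid procedure for each $\eta\in[0,1]$, running from Storey's procedure to the BC procedure. With a common weight, the null distributions need not be super-uniform.

**Proposition 3.** *Let thresholds range over a finite set, and let $\rho(t)>0$. Let $R_i(t)$ and $N_i(t)$ be indicators that depend only on $p_i$, are nondecreasing in $t$, and satisfy $R_i(s)N_i(t)=0$ for all $s,t$. Suppose that, for all $t$ and $i\in\mathcal H_0$,*

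$$P\{R_i(t)=1\mid(p_j)_{j\ne i}\}\le\rho(t)\,P\{N_i(t)=1\mid(p_j)_{j\ne i}\}.$$

*Then the e-values (2) with $m=\rho(1+\sum_iN_i)$ are valid.*

The proof is in Appendix B.6. For $\rho\equiv1$, this covers the model-free assumption that Li and Zhang [2025] use for the FBC procedure; see Remark C.3.

## 5 Assembling different estimates

Theorem 1 allows both types of rules in one analysis. Different data subsets can therefore use different estimates while sharing one threshold and one offset.

**Corollary 2.** *Suppose Assumption 1 holds. If the BH-type rules are ordered, the counting rules are ordered, and $F_j/F_i$ is nonincreasing for every counting rule $j$ and BH-type rule $i$, then the e-values (2) are valid.*

*Proof.* Counting rules have positive signed weights and BH-type rules have negative ones. The three conditions thus say that the combined family is ordered. □

For instance, with $F_i(t)=t/2$ one may use BH terms on one subset, Storey terms on a second and BC terms on a third. The e-values of Theorem 1 can also be used in the aggregation and assembly results of Li and Zhang [2025, Section 5], which require only (1).

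# Appendices

## A Proofs of the main results

We use three auxiliary propositions, proved in Appendix B.

**Proposition A.1.** *Let $p_1,\dots,p_k$ be independent and super-uniform, with $R_i$ as in Section 2.3, and put $V=\sum_{i\le k}R_i$. For a nonrandom lower semicontinuous $d:(0,1]\to\mathbb R$, let*

$$T=\sup\{t:d(t)\le V(t)\},\qquad T^+=\sup\{t:d(t)\le V(t)+1\}.$$

*Suppose $\bar F_i\ge F_i$ form a chain on a set $\mathcal D$ containing all positive values of $T$. Then, for $x\in(0,1]$,*

$$\mathbb E\left[\mathbb 1\{T\ge x\}\frac{V(T)}{\sum_i\bar F_i(T)}\right]\le P(T^+\ge x).$$

**Proposition A.2.** *Let $\mathcal C$ be a finite set of positive integers. Take independent $B_0\sim\mathrm{Poisson}(q_0)$ and $B_i\sim\mathrm{Bernoulli}(q_i)$, $i\in\mathcal C$, with sum $B$. Put $\psi_a(q)=\mathbb E[B_a/(1\vee B)]$ and $\psi_S=\sum_{a\in S}\psi_a$.*

*(i) The $\psi_a$ are continuous, are affine in each $q_i$ with $i\in\mathcal C$, and have sum at most one.*

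*(ii) We have $\psi_i(q)\ge q_i/(1+\sum_{a\ne i}q_a)$ for $i\in\mathcal C$, and $\psi_0(q)\ge q_0/(1+\sum_aq_a)$.*

*(iii) Let $r_a\in[0,1]$ satisfy $r_a\le r_b$ whenever $a\in S$, $b\notin S$ and $q_aq_b>0$. Then $\psi_S(r\circ q)\le\psi_S(q)$, where $\circ$ is the coordinatewise product.*

**Proposition A.3.** *If $\Theta$ is regular and not ordered, there are $0<s<t<1$ for which one of the following holds.*

*(i) A counting rule $a$ has $G_a(s)>G_a(t)$.*

*(ii) Condition (O1) holds, and two rules satisfy $w_a(t)>w_b(t)$ and $F_a(s)/F_b(s)<F_a(t)/F_b(t)$.*

### A.1 Proof of Theorem 1

If $T=0$, neither procedure rejects. Otherwise exactly $R(T)$ e-values are nonzero, and each equals $n/m(T)\ge n/\{\alpha R(T)\}$. The two rejection sets are therefore equal.

To prove (1), condition on the non-null p-values. Let $\mathcal A$ and $\mathcal C$ index the nulls of BH type and counting type. Put $F_0=\sum_{i\in\mathcal A}F_i$ and

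$$\Lambda=\frac{\sum_{i\in\mathcal A}R_i(T)}{F_0(T)},\qquad T_0=\sup\{t:m(t)\le\alpha(R(t)+1)\},$$

with $\Lambda=0$ if $\mathcal A$ is empty.

The functions $F_i$, $i\in\mathcal A$, form a chain by Section 4.1, and $m$ does not depend on $(p_i)_{i\in\mathcal A}$. Proposition A.1 with $d=m/\alpha-\sum_{i\notin\mathcal A}R_i$ gives

$$\mathbb E[\Delta(x)\mid(p_i)_{i\in\mathcal C}]\ge0,\qquad \Delta(x)=\mathbb 1\{T_0\ge x\}-\Lambda\mathbb 1\{T\ge x\}. \tag{A.1}$$

Letting $x\downarrow0$ shows that $\mathbb E[\Lambda]\le1$. Since $m\ge F_0$, this proves the theorem if $\mathcal C$ is empty. Assume from now on that it is not.

*Step 1: a reverse filtration.* For $i\in\mathcal C$, generate $p_i$ by applying its quantile function to a uniform variable $U_i$. Take these variables independent of one another and of $(p_i)_{i\in\mathcal A}$. Super-uniformity gives $p_i\ge U_i$. Hence

$$N_i(t):=\mathbb 1\{U_i>1-G_i(t)\}\quad\text{satisfies}\quad m_i(t)\ge\rho_i(t)N_i(t).$$

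Let $\mathcal G_t$ be generated by $N_i(t)$ and $U_i\{1-N_i(t)\}$, $i\in\mathcal C$. Let $\mathcal G_t^+$ also include $(p_i)_{i\in\mathcal A}$. By (O1), these sigma-fields grow as $t$ decreases.

If $N_i(t)=1$, then

$$R_i(u)=0\quad\text{and}\quad m_i(u)=\rho_i(u)\qquad\text{for all }u\ge t. \tag{A.2}$$

If $N_i(t)=0$, then $\mathcal G_t$ reveals $p_i$. Thus all paths $R_i$ and $m_i$ on $[t,1]$ are $\mathcal G_t^+$-measurable.

Put $c_0(t)=\max_{i\in\mathcal C}\rho_i(t)\le c(t)$ and

$$q_i(t)=\frac{\rho_i(t)N_i(t)}{c_0(t)}\in[0,1],\qquad q_0(t)=\frac{F_0(t)}{c_0(t)},\qquad W_a(t)=\psi_a(q(t)).$$

Set $W_a(0)=0$. Each $W_a$ takes values in $[0,1]$ and is left-continuous on $(0,1]$.

Fix $0<s<t$. Given $\mathcal G_t^+$, the $N_i(s)$ are independent with means $N_i(t)G_i(s)/G_i(t)$. By Proposition A.2(i),

$$\mathbb E[W_a(s)\mid\mathcal G_t^+]=\psi_a(r\circ q(t)),\qquad r_a=\frac{F_a(s)c_0(t)}{F_a(t)c_0(s)}, \tag{A.3}$$

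where $r_0=0$ if $\mathcal A$ is empty.

We claim that

$$r_0\le r_j\le1\qquad(j\in\mathcal C). \tag{A.4}$$

The first inequality holds because (O2) makes $F_0/F_j$ nondecreasing. If $\rho_j(t)=c_0(t)$, then (O1) gives

$$c_0(s)\ge F_j(s)/G_j(t)=c_0(t)F_j(s)/F_j(t),$$

so $r_j\le1$. Otherwise choose $l\in\mathcal C$ with $\rho_l(t)=c_0(t)>\rho_j(t)$. Then (O2) gives $r_j\le r_l\le1$.

*Step 2: leave-one-out thresholds.* For $i\in\mathcal C$, write $m_{-i}=m-m_i$ and $R_{-i}=R-R_i$, and define

$$T_i=\sup\{t:m_{-i}(t)\le\alpha(R_{-i}(t)+1)\}.$$

If $R_i(T)=1$, then $m_i\equiv0$ and the inequalities defining $T$ and $T_i$ agree on $[T,1]$. Hence $T=T_i$ on this event. Both $T_i$ and $m_{-i}$ are independent of $U_i$, so

$$\frac{\mathbb E[e_i]}n\le\mathbb E\left[\frac{F_i(T_i)}{m_{-i}(T_i)}\right]=\mathbb E\left[\frac{\rho_i(T_i)N_i(T_i)}{m_{-i}(T_i)}\right]\le\mathbb E[W_i(T_i)]. \tag{A.5}$$

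The last step uses $m_{-i}\ge c_0(1+\sum_{a\ne i}q_a)$ and Proposition A.2(ii).

*Step 3: the BH-type nulls.* Let $t_k=k/L$ for $k=0,\dots,L$, and write $x^L=\lfloor Lx\rfloor/L$. Define

$$D_k=W_0(t_k)-\mathbb E[W_0(t_{k-1})\mid\mathcal G_{t_k}^+].$$

This variable is $\mathcal G_{t_k}$-measurable and nonnegative. For $k=1$ this is immediate. For $k\ge2$ it follows from (A.3), (A.4) and Proposition A.2(iii) with $S=\{0\}$.

The variable $\Delta(t_k)$ is $\mathcal G_{t_k}^+$-measurable. Inequality (A.1) also holds conditionally on $(U_i)_{i\in\mathcal C}$, so $\mathbb E[\Delta(t_k)\mid\mathcal G_{t_k}]\ge0$. Telescoping gives

$$\mathbb E[W_0(T_0^L)-\Lambda W_0(T^L)]=\sum_{k=1}^L\mathbb E[\Delta(t_k)\{W_0(t_k)-W_0(t_{k-1})\}]=\sum_{k=1}^L\mathbb E[\Delta(t_k)D_k]\ge0.$$

Let $L\to\infty$, using left-continuity and dominated convergence. Since $m\ge c_0(1+\sum_aq_a)$, Proposition A.2(ii) gives $F_0/m\le W_0$. Therefore

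$$\frac1n\sum_{i\in\mathcal A}\mathbb E[e_i]\le\mathbb E[\Lambda W_0(T)]\le\mathbb E[W_0(T_0)]. \tag{A.6}$$

*Step 4: combining the different thresholds.* Fix $0<s<t$. The set $S(t)=\{a\in\mathcal C\cup\{0\}:T_a<t\}$ is $\mathcal G_t^+$-measurable.

Take $a\in S(t)$ and $b\notin S(t)$ with $q_a(t)q_b(t)>0$. Put $u=T_b\ge t$ and $\rho_0\equiv0$. By (A.2), for $j\in\{a,b\}$ the inequality defining $T_j$ reads, at $u$,

$$m(u)-\rho_j(u)\le\alpha\{R(u)+1\}.$$

It holds for $b$ and fails for $a$. Consequently $\rho_b(u)>\rho_a(u)\ge0$, so $b\in\mathcal C$. We obtain $r_a\le r_b$ from (O2) if $a\in\mathcal C$, and from (A.4) if $a=0$. Equation (A.3) and Proposition A.2(iii) now imply

$$\mathbb E\Big[\sum_{a\in S(t)}\{W_a(s)-W_a(t)\}\,\Big|\,\mathcal G_t^+\Big]\le0. \tag{A.7}$$

This also holds for $s=0$.

Define $J_k=\sum_aW_a(T_a^L\vee t_k)$. Then

$$J_{k-1}-J_k=\sum_{a\in S(t_k)}\{W_a(t_{k-1})-W_a(t_k)\}.$$

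By (A.7), $\mathbb E[J_0]\le\mathbb E[J_L]=\mathbb E[\sum_aW_a(1)]\le1$. Letting $L\to\infty$ gives $\sum_a\mathbb E[W_a(T_a)]\le1$. Together with (A.5) and (A.6), this proves (1). □

### A.2 Proof of Theorem 2

Statement 1 implies statement 2 by Theorem 1. Statement 2 implies statement 3 by the e-BH guarantee. It remains to prove (3) when $\Theta$ is not ordered.

*Step 1: construction.* Take $s,t$ from Proposition A.3. Let $\Theta_0=\{a\}$ in case (i) and $\Theta_0=\{a,b\}$ in case (ii), and put $F_*=\sum_{\theta\in\Theta_0}F_\theta$. Use $N$ independent uniform nulls for each rule in $\Theta_0$.

Let $k_v=\lceil N(1-\alpha)F_*(v)/\alpha\rceil$, and add $k_t$ non-nulls. Give them a counting rule from $\Theta_0$ if there is one, and otherwise the BH-type rule $F(v)=v/N^2$. Set $k_s$ of their p-values to zero and the others to $F_i(t)$. The latter enter the rejection set exactly at $t$.

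All bounds below are uniform over $v\in[s/2,1]$. On this interval, the offset and the non-null contributions to $m$ are $O(1)$. We only use that they are $o(N^{1/2})$, which also covers the last assertion of the theorem.

Let $V=\sum_{i\in\mathcal H_0}R_i$, and write

$$V=NF_*+\sqrt N X_N,\qquad m=NF_*+\sqrt N M_N.$$

If $\beta_{\theta,N}$ is the uniform empirical process of group $\theta$, then

$$X_N=\sum_\theta\beta_{\theta,N}(F_\theta),\qquad M_N=-\sum_{\theta\text{ counting}}\rho_\theta\,\beta_{\theta,N}(1-G_\theta)+o(1).$$

By Donsker's theorem and Skorokhod's representation, we may assume that $(X_N,M_N)$ converges uniformly, almost surely, to a continuous centered Gaussian process $(X,M)$. The Dvoretzky-Kiefer-Wolfowitz inequality, $P(\|\beta_{\theta,N}\|_\infty>x)\le2e^{-2x^2}$ [Massart, 1990], shows that $\Xi_N=\|X_N\|_\infty+\|M_N\|_\infty$ is bounded in $L^2$. Put

$$Y=\alpha X(t)-M(t),\qquad Z(v)=\{X(v)-M(v)\}/F_*(v).$$

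*Step 2: a positive covariance.* For one uniform p-value with rule $\theta$ and $v\le t$,

$$\mathbb E[\{R_\theta(v)-m_\theta(v)\}\{\alpha R_\theta(t)-m_\theta(t)\}]=F_\theta(v)\times\begin{cases}\alpha-\alpha F_\theta(t),&\text{BH type},\\ \alpha+\rho_\theta(t)\min\{1,G_\theta(t)/G_\theta(v)\},&\text{counting type}.\end{cases}$$

Let $\gamma=\mathrm{Cov}\{Z(t)-Z(s),Y\}$. In case (i),

$$\gamma=\rho_a(t)\{1-G_a(t)/G_a(s)\}>0.$$

In case (ii), put $\tilde w=w$ for counting rules and $\tilde w=\alpha w$ for BH-type rules. This preserves the order of signed weights, so

$$\gamma=\{\tilde w_a(t)-\tilde w_b(t)\}\left\{\frac{F_a(t)}{F_*(t)}-\frac{F_a(s)}{F_*(s)}\right\}>0.$$

In particular, $\sigma^2=\mathrm{Var}(Y)>0$.

*Step 3: the limiting threshold.* Let $x_v=s$ for $v<t$ and $x_v=t$ for $v\ge t$. Then

$$D(v):=\alpha R(v)-m(v)=N(1-\alpha)\{F_*(x_v)-F_*(v)\}+\sqrt N\{\alpha X_N(v)-M_N(v)\}+O(1).$$

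Recall that $F_*$ is strictly increasing. If $Y>0$, then eventually $D(t)>0$, while $D<0$ on $[t+\delta,1]$ for each fixed $\delta>0$. Hence $T\to t$.

If $Y<0$, continuity of $\alpha X-M$ shows that eventually $D<0$ on a fixed right neighborhood of $t$ as well. For each small $\delta>0$, we then have eventually $D<0$ on $[s+\delta,1]$ and $D(s-\delta)>0$. Hence $T\to s$.

Whenever $s/2\le T<1$, maximality of $T$ gives

$$0\le D(T)\le\limsup_{v\downarrow T}m(v)-m(T)=O(1).$$

The last bound holds because, almost surely, at most one p-value in each counting group equals $1-G_\theta(T)$. It follows that

$$\sqrt N\left(\frac{\mathrm{FDP}}\alpha-1\right)=\sqrt N\,\frac{V(T)-m(T)-D(T)}{m(T)+D(T)}\longrightarrow Z(t)\mathbb 1\{Y>0\}+Z(s)\mathbb 1\{Y<0\}. \tag{A.8}$$

*Step 4: expectations.* Choose a sufficiently small fixed $\delta>0$. For large $N$, on $\{\Xi_N\le\delta\sqrt N\}$ we have $D(s/2)>0>D(1)$ and $m(T)\ge NF_*(s/2)/2$. On this event, the absolute value of the left side of (A.8) is at most a constant times $1+\Xi_N$. On its complement, it is at most $\sqrt N/\alpha\le\Xi_N/(\alpha\delta)$.

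The sequence is therefore uniformly integrable. Since $Z(s)$ is centered,

$$\sqrt N(\mathrm{FDR}-\alpha)\longrightarrow\alpha\,\mathbb E[\{Z(t)-Z(s)\}\mathbb 1\{Y>0\}]=\frac{\alpha\gamma}{\sigma\sqrt{2\pi}}>0.\qquad\square$$

## B Additional proofs

### B.1 Proof of Proposition A.1

We first prove a selection inequality. Let $E\subset[x,1]$. Let $I:E\to\{1,\dots,k\}$ and $f:E\to(0,\infty)$ be nonrandom, with $f(t)\ge F_{I(s)}(t)$ whenever $s\le t$ belong to $E$. We claim that

$$\mathbb E\left[\mathbb 1\{T\in E\}\frac{R_{I(T)}(T)}{f(T)}\right]\le P(T^+\ge x). \tag{B.1}$$

Put $\tau_l=\sup\{t:d(t)\le l\}$. If $T>0$ and $V(T)=l$, then $T\le\tau_l$ and $d(\tau_l)\le l\le V(\tau_l)$, so $T=\tau_l$. The integrand in (B.1) vanishes when $V(T)=0$. We may thus replace $E$ by $E\cap\{\tau_1,\dots,\tau_k\}$.

We use induction on $k$. For $k=1$, super-uniformity bounds the left side of (B.1) by $\mathbb 1\{\tau_1\in E\}$. Since $T^+\ge\tau_1$, the claim follows.

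Let $k\ge2$. If $I$ is onto, then $E=\{\tau_1<\dots<\tau_k\}$ and $I$ is a bijection. On $\{T=\tau_k\}$ we have $V(T)\in\{0,k\}$, so all $R_i(T)$ coincide. Redefining $I(\tau_k)$ to be $I(\tau_1)$ therefore preserves both the integrand and the hypothesis on $f$.

We may consequently assume that some index $j$ is outside the range of $I$. Condition on $p_j$, remove $R_j$ from $V$, and replace $d$ by the lower semicontinuous function $d-R_j$. Both $T$ and $T^+$ are unchanged. Applying the induction hypothesis and averaging over $p_j$ proves (B.1).

Now number the chain in increasing order. Each cumulative share

$$S_j(t)=\frac{\sum_{i\le j}\bar F_i(t)}{\sum_{i\le k}\bar F_i(t)}$$

is nonincreasing, because $1/S_j-1=\sum_{l>j}(\sum_{i\le j}\bar F_i/\bar F_l)^{-1}$. Hence $I_z(t)=\min\{j:S_j(t)\ge z\}$ is nondecreasing in $t$ for each $z\in(0,1)$.

Inequality (B.1) thus applies with $E=\mathcal D\cap[x,1]$, $I=I_z$ and $f(t)=\bar F_{I_z(t)}(t)$. Integrating over $z$ finishes the proof, since

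$$\int_0^1\frac{R_{I_z(t)}(t)}{\bar F_{I_z(t)}(t)}\,dz=\frac{V(t)}{\sum_i\bar F_i(t)}.\qquad\square$$

### B.2 Proof of Proposition A.2

Part (i) follows from the definition. Part (ii) follows from Jensen's inequality and the identities

$$\psi_i(q)=q_i\,\mathbb E[(1+B-B_i)^{-1}],\qquad\psi_0(q)=q_0\,\mathbb E[(1+B)^{-1}].$$

For (iii), discard coordinates with $q_a=0$. If $S$ is then empty, both sides vanish. Otherwise put $r^*=\max_{a\in S}r_a$. The fraction $\sum_{a\in S}B_a/(1\vee B)$ is nondecreasing in the counts inside $S$ and nonincreasing in those outside. Therefore $\psi_S(r\circ q)\le\psi_S(r^*q)$.

Counts with parameter $r^*q$ are obtained by retaining each of the $B$ original items independently with probability $r^*$. Given the original counts and a positive number retained, the expected retained fraction in $S$ equals the original fraction. If none is retained, the fraction is zero. Hence $\psi_S(r^*q)\le\psi_S(q)$. □

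### B.3 Proof of Proposition A.3

If (O1) fails, continuity gives (i). Suppose (O1) holds and (ii) never occurs. By continuity, the two inequalities in (ii) cannot both hold with $t=1$ either. We show that (O2) follows.

Take rules with $w_a(u)>w_b(u)$, and put $\ell=F_a/F_b$. The sets

$$P=\{t:\ell(t)\le\ell(s)\text{ for all }s\le t\},\qquad Q=\{t:\ell(t)\ge\ell(s)\text{ for all }s\le t\}$$

are closed in $(0,1]$. They contain $\{w_a>w_b\}$ and $\{w_a<w_b\}$, respectively. Their union therefore contains the closure $E$ of $\{w_a\ne w_b\}$ in $(0,1]$.

For $t\notin E$, let $t'=\sup(E\cap(0,t))$. Regularity makes $\ell$ constant on $(t',t]$. If $t'=0$, then $t\in P$. Otherwise $t$ belongs to whichever of $P,Q$ contains $t'$. Thus $P\cup Q=(0,1]$.

We have $u\in P$. If some $v<u$ were outside $P$, connectedness of $[v,u]$ would give a point $v'\in[v,u]\cap P\cap Q$. Then $\ell$ would be constant on $(0,v']$, forcing $v\in P$. Hence $(0,u]\subset P$, which says that $\ell$ is nonincreasing on $(0,u]$. □

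### B.4 Proof of Proposition 1

Fix $0<\delta<1/K$. Put $t_k=k/K$ and $\epsilon_k=\lambda\delta^{K-k}$ for $k=0,\dots,K$. For the $k$th null, let $F_k$ equal $\epsilon_0$ up to $t_{k-1}$, increase linearly to $\epsilon_k$ at $t_k$, and remain constant afterward. Then $F_i(t_k)\le\delta\epsilon_k$ for $i\ne k$.

Set $\nu_0=1$ and

$$\nu_k=\left\lceil\frac{(1+K\delta)\epsilon_k}{\alpha(1-\lambda)}\right\rceil,\qquad k=1,\dots,K.$$

Add $\nu_k-\nu_{k-1}$ non-nulls with the rule of the $k$th null and p-value $\epsilon_k$. They enter the rejection set at $t_k$ and do not change $m$.

Let $E_k$ be the event that $p_k\le\epsilon_k$ and all other null p-values exceed $\lambda$. These events are disjoint, with probabilities $\epsilon_k(1-\lambda)^{K-1}$. On $E_k$,

$$m(t_k)\le\frac{(1+K\delta)\epsilon_k}{1-\lambda}\le\alpha\nu_k=\alpha R(t_k).$$

If $l=\lfloor Kt\rfloor>k$, then on $E_k$ we have $R(t)=\nu_l$ and, for sufficiently small $\alpha$,

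$$m(t)\ge2\epsilon_l/(1-\lambda)>\alpha\nu_l.$$

Thus $\mathrm{FDP}=1/\nu_k$ on $E_k$, and

$$\liminf_{\alpha\downarrow0}\frac{\mathrm{FDR}}\alpha\ge\frac{K(1-\lambda)^K}{1+K\delta}.$$

Choose $\lambda$ and $\delta$ small, and then $\alpha$ small. □

### B.5 Proof of Proposition 2

If $T>0$, then $ng(T)\le\alpha R(T)\le\alpha n$. Hence $T\in\mathcal D$ and $\mathrm{FDP}\le(\alpha/n)\sum_{i\in\mathcal H_0}e_i$.

Condition on the non-nulls and apply Proposition A.1 with $d=ng/\alpha-\sum_{i\notin\mathcal H_0}R_i$. Letting $x\downarrow0$ gives

$$\mathbb E\left[\frac{\sum_{i\in\mathcal H_0}R_i(T)}{\sum_{i\in\mathcal H_0}\bar F_i(T)}\right]\le1.$$

Bounding $\sum_{i\in\mathcal H_0}\bar F_i(T)/\{ng(T)\}$ by its supremum over $\mathcal D$ proves the result. □

### B.6 Proof of Proposition 3

Write $N=\sum_jN_j$, $N_{-i}=N-N_i$ and $R_{-i}=R-R_i$. Define

$$T_i=\max\{t:\rho(t)(1+N_{-i}(t))\le\alpha(R_{-i}(t)+1)\},$$

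$$T^*=\max\{t:\rho(t)N(t)\le\alpha(R(t)+1)\}.$$

If $R_i(T)=1$, then $N_i\equiv0$ and $T=T_i$. Since $T_i$ depends only on the other p-values, for $i\in\mathcal H_0$,

$$\frac{\mathbb E[e_i]}n\le\mathbb E\left[\frac{R_i(T_i)}{\rho(T_i)\{1+N_{-i}(T_i)\}}\right]\le\mathbb E\left[\frac{N_i(T_i)}{1+N_{-i}(T_i)}\right].$$

If $N_i(T_i)=1$, the inequalities defining $T_i$ and $T^*$ agree for $t\ge T_i$, so $T_i=T^*$. The last integrand is therefore at most $N_i(T^*)/\{1\vee N(T^*)\}$. These fractions sum to at most one. □

## C Additional discussion of related work

**Remark C.1.** The estimate $m=\sum_iF_i$ underlies multi-weighted BH [Roquain and van de Wiel, 2009] and BH with compound p-values. Particular counterexamples to its validity appear in Heller and Gur [2011] and Armstrong [2022]. For independent compound p-values, Barber and Samworth [2026] prove the bound $1.93\alpha$ and give an example attaining $7\alpha/6$. Döhler et al. [2018] restore nominal control by inflating each $F_i$. Theorems 1 and 2 identify the regular families that need neither an inflation factor nor a correction.

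**Remark C.2.** Lee et al. [2026] study the estimate of Section 4.3 with $\rho_i=1/n_i$, where $n_i$ is a number of negative controls. Under conditional exchangeability, their Theorem 5 bounds the inflation by the smaller of a harmonic-type factor and a factor no larger than the number of distinct weights. Under Assumption 1 and the ordering condition, Theorem 1 gives the factor one.

For proportional regions, Ignatiadis et al. [2026] give refinements of the weighted Storey procedure that are more powerful than Corollary 1. The contribution of that corollary is the non-proportional case. A common constant weight appears in Barber and Candès [2015], and Storey cutoffs chosen by stopping rules appear in MacDonald et al. [2019].

**Remark C.3.** For the FBC procedure, Li and Zhang [2025] assume $P(p_i\le x)\le P(p_i\ge1-x)$ for $x\le1/2$. Their proof uses this inequality conditionally on $\min(p_i,1-p_i)$, which does not follow from the assumption. For example, take $P(p_i=0.4)=0.4$ and $P(p_i=1)=0.6$. The argument in Appendix B.6 avoids this conditioning. Because the FBC counts are right-continuous step functions, refining the grid and applying Fatou's lemma extends it to an interval of thresholds, with the counts taken on the last feasible step.

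**Remark C.4.** Several tools above come from earlier work. Reverse martingales were used for FDR control by Storey et al. [2004]. The coincidence of leave-one-out thresholds under equal weights appears in Barber et al. [2020]. Comparing bounded weights with Bernoulli variables follows Li and Barber [2017], and empirical-process expansions of the FDP are developed in Neuvial [2008]. The ingredients specific to this paper are the selection inequality (B.1), the treatment of unequal leave-one-out thresholds in (A.7), and the matching necessity construction.

**Remark C.5.** Theorem 2 characterizes families whose rules may be repeated arbitrarily often. A single fixed collection of rules that is not ordered may still control the FDR at a particular level. Theorems 1 and 2 concern rules chosen independently of the p-values.
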